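# A short proof of the global convergence of the modal algorithm for regression with censored and non-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivero, Castillo, Zufiria and Valdés studied a regression algorithm that alternates modal imputation of the grouped responses with ordinary least squares. They proved that, if the design matrix of the nongrouped data has full column rank, the algorithm converges to the same point from every initial value. We prove this theorem, under the same hypothesis, by a single chain of three elementary inequalities followed by the contraction principle. The argument needs no partition of the state space, no spectral analysis and no gluing of regional estimates.

*Keywords:* Global convergence; Censored data; Regression; Imputation; Contraction

## 1. Introduction

This paper concerns the convergence of an iterative method for fitting a linear model when some responses are known only to lie in given intervals.

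The method descends from the EM algorithm [5]. Each grouped response is replaced by its conditional mode, and the coefficients are then recomputed by least squares. For censored regression with a known error law, Breiman, Tsur and Zemel [2] showed that a related least-squares iteration converges geometrically under a regularity condition. The modal version appears in Anido, Rivero and Valdés [1], who report convergence to a limit independent of the starting value. A related iteration for linear inequalities was proposed by Dax [4].

The statement considered here is Theorem 3 of Rivero, Castillo, Zufiria and Valdés [6]. With $w$ grouped data, their proof cuts the state space into at most $3^w$ convex regions and computes the affine map that acts on each. It then bounds the spectral radii of the linear parts, symmetrises them by a matrix square root, and joins the regional bounds through a lemma on continuous piecewise contractions. Our comparison is with this proof; the accounts of [1,2] above rest on their abstracts.

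We show that these steps can all be omitted. In the space of fitted values, least squares is an orthogonal projection, and imputation clips the grouped coordinates and resets the others. Neither operation increases distances, and the resetting removes at least a fixed fraction of the distance between any two fits.

The ingredients are not new. The norm we use corresponds to the change of variables in [6], where the contraction principle and a quotient like (3) below also occur. Composing two distance-nonincreasing projections is the classical idea of Cheney and Goldstein [3]. Their general convergence theorem would leave the existence and uniqueness of an equilibrium to be proved separately, and we do not use it. The contribution here is the direct estimate (4), which yields existence, uniqueness and convergence together.

Section 2 describes the model and the iteration. Section 3 contains the proof, followed by remarks on the hypothesis and the rate. Section 4 gives a numerical example, and Section 5 concludes.

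## 2. The model and its dynamic system

Consider the linear model

$$z_i=a^{\mathrm t}x_i+v_i,\qquad i=1,\dots,n,$$

where $a,x_i\in\mathbb R^m$ and the errors have a density that is symmetric and unimodal about zero. The indices are divided into two sets. For $i\in I^{ng}$ the value $z_i$ is observed. For $i\in I^g$ it is known only that $z_i\in(l_i,u_i]$, where $-\infty\leqslant l_i<u_i\leqslant\infty$.

Let $X$ be the matrix with rows $x_i^{\mathrm t}$, and let $X_g$ and $X_{ng}$ consist of the rows indexed by $I^g$ and $I^{ng}$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|X_gd\|=0$ if $I^g$ is empty.

The modal step moves each grouped fitted value to the nearest point of the closure of its interval. That is, it produces the vector $z(a)\in\mathbb R^n$ with components

$$z_i(a)=\begin{cases}z_i&\text{if } i\in I^{ng},\\ \min\{u_i,\max\{l_i,a^{\mathrm t}x_i\}\}&\text{if } i\in I^g.\end{cases}\tag{1}$$

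This is the imputation written out by cases in [6, Section 3]. The least-squares step then defines the dynamic system

$$a_{k+1}=T(a_k),\qquad T(a)=(X^{\mathrm t}X)^{-1}X^{\mathrm t}z(a).\tag{2}$$

The error density plays no further part.

## 3. Global stability of the system

We now prove Theorem 3 of [6]. The hypothesis below is stated there in Theorem 2 and carried into the proof of Theorem 3.

**Theorem 1.** *Assume that $X_{ng}^{\mathrm t}X_{ng}$ is positive definite. Then $T$ has exactly one fixed point $\hat a$, and system (2) converges to $\hat a$ from every $a_0\in\mathbb R^m$.*

**Proof.** For every $d\neq0$, the hypothesis gives

$$\|Xd\|^2=\|X_gd\|^2+\|X_{ng}d\|^2>\|X_gd\|^2.$$

Hence $X^{\mathrm t}X$ is invertible and $d\mapsto\|Xd\|$ is a norm on $\mathbb R^m$. Its unit sphere is compact, so

$$q=\max_{\|Xd\|=1}\|X_gd\|<1.\tag{3}$$

For all $a,b\in\mathbb R^m$,

$$\|X(T(a)-T(b))\|\;\leqslant\;\|z(a)-z(b)\|\;\leqslant\;\|X_g(a-b)\|\;\leqslant\;q\,\|X(a-b)\|.\tag{4}$$

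The first inequality holds because $X(X^{\mathrm t}X)^{-1}X^{\mathrm t}$ is an orthogonal projection. The second is checked coordinatewise in (1). For $i\in I^{ng}$ we have $z_i(a)-z_i(b)=0$. For $i\in I^g$ we have $|z_i(a)-z_i(b)|\leqslant|x_i^{\mathrm t}(a-b)|$, since taking a maximum or a minimum with a constant does not increase distances. The third inequality is (3).

Thus $T$ is a contraction of $\mathbb R^m$ in the norm $\|X\cdot\|$. By Banach's principle, a contraction of a nonempty complete metric space has exactly one fixed point, to which all its orbits converge. □

**Remarks.** The proof is complete, and does not depend on the following observations.

(i) The hypothesis cannot be weakened to invertibility of $X^{\mathrm t}X$. Take $m=n=1$, $x_1=1$ and a single response grouped in $(0,1]$. Then every point of $[0,1]$ is fixed by $T$.

(ii) The factor $q$ can be improved to $q^2$. Put $e=T(a)-T(b)$, so that $X^{\mathrm t}Xe=X^{\mathrm t}(z(a)-z(b))$. The vector $z(a)-z(b)$ vanishes outside $I^g$. Therefore the Cauchy–Schwarz inequality, (3) and (4) give

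$$\|Xe\|^2=(Xe)^{\mathrm t}(z(a)-z(b))\leqslant\|X_ge\|\,\|z(a)-z(b)\|\leqslant q^2\|Xe\|\,\|X(a-b)\|.$$

It follows that $\|Xe\|\leqslant q^2\|X(a-b)\|$ and, under the hypothesis of Theorem 1,

$$\|X(a_k-\hat a)\|\leqslant q^{2k}\|X(a_0-\hat a)\|,\qquad k\geqslant1.\tag{5}$$

In particular, the equilibrium is globally exponentially stable.

(iii) Suppose also that some $a$ satisfies $l_i<a^{\mathrm t}x_i<u_i$ for all $i\in I^g$. Then $q^2$ is the smallest Lipschitz constant of $T$ in this norm. Indeed, let $d$ attain the maximum in (3). For small $\varepsilon>0$ no clipping occurs at $a$ or at $a+\varepsilon d$, and so

$$\|X(T(a+\varepsilon d)-T(a))\|\geqslant(Xd)^{\mathrm t}X(T(a+\varepsilon d)-T(a))=\varepsilon\|X_gd\|^2=\varepsilon q^2.$$

When no such $a$ exists, a regional analysis may give a smaller constant.

(iv) The only property of the grouped imputations used above is that each is a 1-Lipschitz function of $a^{\mathrm t}x_i$. Taking each of these functions to be a constant or the identity gives the affine subsystems of [6]. Their convergence, which is Theorem 2 of that paper, therefore follows from the same proof.

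## 4. A numerical example

The motorette data in [6, Section 6] have $x_i=(1,t_i)^{\mathrm t}$, with ten observations at each of the values

$$t=2.3629,\quad 2.2563,\quad 2.1588,\quad 2.0275.$$

Of these, respectively 10, 3, 5 and 5 are right-censored. Exact responses occur at three different values of $t$, so Theorem 1 applies without listing the eleven regions of that example.

Choose coordinates in which the columns of $X$ are orthonormal, by centring $t$ and normalising both columns. In these coordinates,

$$X_g^{\mathrm t}X_g\approx\begin{pmatrix}0.575&0.141\\0.141&0.703\end{pmatrix},$$

and $q^2\approx0.79$ is the larger eigenvalue. Each iteration thus reduces the distance between the current and the limiting fitted vectors by at least one fifth. A sufficiently large intercept places all censored fitted values inside their intervals, so by Remark (iii) $q^2$ is the exact contraction constant for these data.

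## 5. Concluding remarks

When the nongrouped design has full column rank, the global convergence of the modal algorithm follows from estimate (4) and the contraction principle. The constant $q$ depends only on the design and on which responses are grouped, so the factor in (5) is valid for every choice of intervals, bounded or not. The piecewise linear description in [6] remains useful for describing individual trajectories and for the finite algorithm proposed there, but the convergence theorem does not require it.
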